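# Tree depth and the lattice error of the sieve bootstrap for categorical time series

Claude

*Autonomous unpublished manuscript*

## Abstract

Counts in a categorical time series are lattice variables. Bootstrap confidence bounds for them are therefore expected to have coverage error of order $n^{-1/2}$, even after studentization. We show that for the sieve bootstrap with variable length Markov chains [VLMC], the order is decided by the depth of the context tree.

We assume transition probabilities bounded away from zero, exponentially fading memory and a non-degenerate variance estimator. The tree is closed under subwords, and its contexts have probability at least $n^{-b}$ with $b<1/2$. For a studentized count of span one, we compute the lattice term of the coverage error. At a normal quantile $z\neq0$ it has size $n^{-1/2}\exp(-2\pi^2z^2V)$, where for deep trees $V$ is close to the long-run variance times an average depth.

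If the tree approximates the process well enough, bounded depth thus leaves an error of exact order $n^{-1/2}$, and diverging depth gives second-order correctness. For admissible complete trees beyond a sharp depth threshold of order $\log n$, the error is $n^{-1}$ up to logarithms. Upper bounds extend to smooth functions of counts. For sparse, possibly infinite memory, a suitably tuned context algorithm with a logarithmic minimal depth is second-order correct.

**Key Words.** Context algorithm, coverage error, double bootstrap, Edgeworth expansion, lattice distribution, studentization.

## 1 Introduction

The VLMC-sieve bootstrap fits a context tree to a categorical time series and simulates from the fit. Bühlmann and Wyner (1999) and Bühlmann (2002) established its consistency, and the latter paper obtained a nearly parametric rate for variance estimation with sparse trees. Collet, Duarte and Galves (2005) proved a central limit theorem for a related bootstrap of chains of infinite order. These are first-order results. They do not say whether bootstrap confidence bounds improve on the normal approximation.

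Discreteness suggests that they do not. The distribution function of an integer-valued sum contains a sawtooth term of order $n^{-1/2}$ [Esseen, 1945]. This term limits the accuracy of the bootstrap [Singh, 1981] and of binomial intervals [Brown, Cai and DasGupta, 2002].

The second-order results for dependent data of Götze and Künsch (1996), Choi and Hall (2000) and Lahiri (2010) use conditions of Cramér type, which exclude counts. Datta and McCormick (1995) obtain second-order accuracy for a fixed Markov chain under non-lattice or irrationality conditions. Accordingly, Bühlmann (2002, Section 4.2) expected no asymptotic benefit from correcting the VLMC intervals, although corrections helped in his simulations.

We settle this question for the processes and trees specified in Sections 2 and 3, at every fixed level other than one half. The main findings are:

(i) Studentizing a count by the variance of the fitted VLMC damps the sawtooth exponentially in the depth of the tree. We find the damped term explicitly, in the distribution function and in the coverage error.

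(ii) If the approximation error of the tree is $O(n^{-1/2-\varepsilon})$, the studentized bootstrap of a count is second-order correct for diverging depth and is not for bounded depth. For a Markov chain, using the true tree therefore gives a worse rate than overfitting it.

(iii) For complete trees of logarithmic depth with approximation error $O(1/n)$, we determine the exponent of the coverage error up to the point where it reaches $-1$.

**Example 1.1.** Let $S_n$ count the ones among $n$ independent Bernoulli$(\theta)$ variables, and put $\sigma^2=\theta(1-\theta)$. A studentized bound compares $S_n-n\theta$ with $z\hat\sigma\sqrt n$. If $\hat\sigma$ comes from the independence model, it is a function of $S_n$ and the sawtooth is fully present. If it comes from a Markov chain of order $k$, then given $S_n$ the threshold has asymptotic variance $z^2\sigma^2k$. This fluctuation has no first-order effect, but it is on the scale of the lattice. It multiplies the first Fourier coefficient of the sawtooth by $\exp(-2\pi^2z^2\sigma^2k)$.

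Using the data to smooth a lattice is an old idea. Korn (1987) and Decrouez and Hall (2014) do so by design; see also Thulin (2014). Related expansions for independent discrete variables are in Decrouez and Hall (2013) and Götze and van Zwet (2021). Here the smoothing is produced by the sieve itself.

Two difficulties arise. The variance estimator is a nonlinear function of up to $n^b$ counts. Its nonlinear part can also be much larger than the lattice term that we want to identify.

## 2 The studentized VLMC-sieve bootstrap

Let $(X_t)_{t\in\mathbb Z}\sim P$ be stationary with values in a finite set $\mathcal X$. Words are written in chronological order. Let $f:\mathcal X^m\to\mathbb Z^d$ and $f_t=f(X_{t-m+1},\dots,X_t)$. We observe $X_{2-m},\dots,X_n$ and consider
$$S_n=\sum_{t=1}^nf_t,\qquad \hat\theta=h(S_n/n),\qquad \theta=h(\mu),\qquad \mu=\mathbb Ef_1 ,$$
with $h$ real-valued. We speak of a *count* if $d=1$ and $h$ is the identity.

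Let $\Sigma$ and $\mathcal K$ be the limits of $n^{-1}$ times the covariance matrix and the third cumulant tensor of $S_n$. With $\dot h$ and $\ddot h$ the gradient and Hessian at $\mu$, put
$$\sigma^2=\sigma^2(P)=\dot h^\top\Sigma\dot h,\qquad \kappa=\mathcal K[\dot h,\dot h,\dot h].$$

### 2.1 The sieve with closed context trees

**Definition 2.1** *Let $I$ be a finite set of words which contains all contiguous subwords of its elements and all words shorter than $m-1$. The context of a past is its shortest suffix outside $I$. The set $\tau$ of all contexts is called a closed tree, with internal words $I$.*

All trees below are closed. The complete tree of depth $k\ge m-1$ is an example, and any context tree can be enlarged to a closed one; compare Martín, Seroussi and Weinberger (2004).

Write $c_t$ for the context of $X_{-\infty}^t$. Then $c_t$ and $f_t$ are functions of $(c_{t-1},X_t)$. Let $p(v)$ be the probability of the word $v$, and define
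$$g(a|x)=\mathbb P[X_1=a\mid X_{-\infty}^0=x],\qquad g_\tau(a|w)=p(wa)/p(w)\quad(w\in\tau).$$
The stationary VLMC with kernel $g_\tau$ is denoted by $P_\tau$. By closedness, its contexts form a Markov chain with stationary law $p$. The approximation error of the tree is
$$\beta=\mathbb E\sum_a|g(a|X_{-\infty}^0)-g_\tau(a|c_0)|.$$

### 2.2 Definition of the bootstrap bound

Arrange the $n'=n+m-1$ observations on a circle and let $N(v)$ be the number of occurrences of $v$. Put $\hat g(a|v)=N(va)/N(v)$. The fit $\hat P$ is the stationary VLMC with tree $\tau$ and kernel $\hat g$. It gives the context $w$ probability $N(w)/n'$. Quantities that are undefined for a given sample may be defined arbitrarily. Set
$$\theta^*=\theta(\hat P),\qquad \hat\sigma=\sigma(\hat P),\qquad T=\sqrt n(\hat\theta-\theta)/\hat\sigma .$$
Draw a sample from $\hat P$, refit it with the same tree, and form $T^*=\sqrt n(\hat\theta^*-\theta^*)/\hat\sigma^*$. Let $\hat x_\alpha=\inf\{x:\mathbb P^*[T^*\le x]\ge\alpha\}$. The lower confidence bound $\hat\theta-\hat\sigma\hat x_\alpha/\sqrt n$ has coverage error
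$$\mathrm{err}_n=\mathbb P[T\le\hat x_\alpha]-\alpha .$$
Throughout, $\alpha\in(0,1)\setminus\{1/2\}$ is fixed and $z=\Phi^{-1}(\alpha)$.

This is a version of the t-VLMC method of Bühlmann (2002). For a count one may use $n\operatorname{Var}^*(\hat\theta^*)$ in place of $\hat\sigma^2$, since the difference is $O(1/n)$.

### 2.3 The context algorithm with a minimal depth

We use the following variant of the algorithm of Rissanen (1983) and Bühlmann and Wyner (1999). Call a word $v$ *significant* if $N(v)\ge n^{1-b}$ and, for some letter $a'$,
$$N(a'v)\sum_a\hat g(a|a'v)\log\frac{\hat g(a|a'v)}{\hat g(a|v)}\ \ge\ C_{\rm cut}\log n. \tag{2.1}$$
Let $\hat I$ consist of the subwords of significant words, together with all words shorter than a prescribed minimal depth $k\ge m-1$. The resulting tree $\hat\tau$ is held fixed during resampling.

## 3 Theoretical properties

We write $A=\tilde O(B)$ or $A\lesssim B$ if $|A|\le C(\log n)^CB$ for some constant $C$.

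A *switch* is a pair of words of equal length that share their first $m-1$ and their last $m-1$ letters. Its *jump* is the difference between the sums of $f$ along the two words.

**(A)** For some $\delta>0$, $C_0<\infty$ and $0<\xi<1$, we have $g\ge\delta$, and $|g(a|x)-g(a|y)|\le C_0\xi^j$ whenever $x$ and $y$ agree in their last $j$ letters.

**(B)** The jumps generate the group $\mathbb Z^d$. The function $h$ is smooth near $\mu$, and $\dot h\ne0$.

The first part of (B) is the usual span-one normalization. It holds for the frequency of a letter, for the frequency of $CG$ in DNA, and for the pair of counts defining a binary transition frequency.

For a fixed tree and data from $P_\tau$, the vector $\sqrt n(S_n/n-\mu,\ \hat\sigma-\sigma(P_\tau))$ has a normal limit. Let $V=V_\tau$ be the conditional variance, in this limit, of the last coordinate given the others. The tree may depend on $n$, subject to the following condition.

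**(C)** For some $0<b<1/2$ and $v_0>0$, we have $\min_{w\in\tau}p(w)\ge n^{-b}$, $\beta\le n^{-1/2}$ and $V\ge v_0$.

Define
$$r_n=n^{-1}+\beta,\qquad E_n(x)=\exp\big(-2\pi^2x^2V/\|\dot h\|_\infty^2\big),\qquad \Lambda(y;E)=\sum_{l\ge1}E^{l^2}\frac{\sin2\pi ly}{\pi l},$$
$$q(x)=\frac{\kappa(2x^2+1)}{6\sigma^3}+\frac{(x^2+1)\,\dot h^\top\Sigma\ddot h\Sigma\dot h}{2\sigma^3}-\frac{\operatorname{tr}(\ddot h\Sigma)}{2\sigma}.$$
The function $\Lambda(\cdot\,;1)$ is Esseen's sawtooth. We write $\phi$ for the standard normal density.

**Theorem 3.1** *Assume (A), (B), (C). The following hold uniformly for $x$ in a compact subset of $\mathbb R\setminus\{0\}$.*

*(a) We have*
$$\mathbb P[T\le x]=\Phi(x)+n^{-1/2}q(x)\phi(x)+\tilde O\big(n^{-1/2}E_n(x)+r_n\big).$$

*(b) For a count and $0<\varepsilon<1/2-b$,*
$$\mathbb P[T\le x]=\Phi(x)+\frac{\phi(x)}{\sqrt n}\Big\{q(x)+\frac1\sigma\Lambda\Big(n\theta+x\sigma\sqrt n+\frac{\kappa x^2}{2\sigma^2};E_n(x)\Big)\Big\}+\tilde O\big(n^{-1/2-\varepsilon}E_n(x)+r_n\big).$$

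*Given $f$, the bounds are uniform over processes and trees with the same constants in (A) and (C), as long as $\mu$ stays in a compact set near which $h$ is smooth with non-vanishing gradient.*

The next result identifies $V$. Let $\mathcal F_t=\sigma(X_s:s\le t)$ and $\tilde f_t=\dot h^\top(f_t-\mu)$. Define the *effective depth* by
$$\ell_\tau=\frac{\mathbb E_\tau[D^2|c_0|]}{\mathbb E_\tau[D^2]},\qquad D=\sum_{t\ge1}\big(\mathbb E_\tau[\tilde f_t|\mathcal F_1]-\mathbb E_\tau[\tilde f_t|\mathcal F_0]\big).$$
It is a weighted mean of the context lengths, and it equals $k$ for the complete tree of depth $k$.

**Theorem 3.2** *Under (A) and (B), uniformly over all closed trees,*
$$\sqrt V=\sigma(P_\tau)\sqrt{\ell_\tau}+O(1).$$

In particular, the condition $V\ge v_0$ is automatic for deep trees. We now come to the main result.

**Theorem 3.3** *Assume (A), (B), (C), and put $E_n=E_n(z)$.*

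*(a) We have $\mathrm{err}_n=\tilde O(n^{-1/2}E_n+r_n)$.*

*(b) For a count, put $\Lambda_n=\Lambda(\cdot\,;E_n)$, $s=\kappa z^2/(2\sigma^2)$ and*
$$y_n=s-n'\theta,\qquad y_n'=s+n\theta+z\sigma\sqrt n-\sigma q(z).$$
*Then, for $0<\varepsilon<1/2-b$,*
$$\mathrm{err}_n=\frac{\phi(z)}{\sigma\sqrt n}\Big\{\Lambda_n\big(y_n'-\Lambda_n(y_n)\big)-\Lambda_n(y_n)\Big\}+\tilde O\big(n^{-1/2-\varepsilon}E_n+r_n\big). \tag{3.1}$$

*(c) For a count and fixed $P$, suppose that $r_n(\log n)^C=o(n^{-1/2}E_n)$ for every $C$. Then*
$$0<\limsup_{n\to\infty}\sqrt n\,|\mathrm{err}_n|/E_n<\infty .$$

"Exact order" always refers to such a positive and finite upper limit. Theorems 3.2 and 3.3 together give the following.

**Corollary 3.1** *Let $P$ be fixed and assume (A) and (B).*

*(a) Consider a count, and assume (C) and $\beta=O(n^{-1/2-\varepsilon})$ for some $\varepsilon>0$. If $\ell_\tau\to\infty$, then $\mathrm{err}_n=o(n^{-1/2})$. If $\ell_\tau$ is bounded, then $\mathrm{err}_n$ has exact order $n^{-1/2}$.*

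*(b) Use the complete tree of depth $\lfloor C_k\log n\rfloor$, where $0<C_k<1/(2\log(1/\delta))$. Suppose that $P$ is Markov of finite order, or that $C_k\log(1/\xi)\ge1$. Let*
$$C_*=\|\dot h\|_\infty^2/(4\pi^2z^2\sigma^2).$$
*If $C_k>C_*$, then $\mathrm{err}_n=\tilde O(n^{-1})$. If $C_k<C_*$, then*
$$\limsup_{n\to\infty}\frac{\log|\mathrm{err}_n|}{\log n}\le-\frac12-\frac{C_k}{2C_*},$$
*with equality for counts.*

Up to logarithms, $n^{-1}$ is the usual rate of one-sided bootstrap-$t$ bounds for independent continuous data.

We turn to estimated trees. Let $I(P)$ be the set of words $v$ such that $g$ is not constant on the pasts ending in $v$. Call $P$ *sparse* if $I(P)$ has at most $e^{o(j)}$ words of length at most $j$. This includes the polynomial growth allowed by condition (B1') of Bühlmann (2002). No separation between the transition laws of different contexts is required.

**Theorem 3.4** *Let $P$ be fixed, assume (A) and (B), and use the tree $\hat\tau$ of Section 2.3 with $0<b<1/2$ and $C_{\rm cut}$ sufficiently large.*

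*(a) Let $P$ be sparse, let $b(1+\log\xi/\log\delta)>1/2$, and let $k=\lfloor C_k\log n\rfloor$ with $0<C_k\le b/\log(1/\delta)$. Then $\mathrm{err}_n=O(n^{-1/2-\varepsilon})$ for some $\varepsilon>0$.*

*(b) Let $P$ be Markov of finite order and $k=m-1$. Suppose that $V>0$ for the smallest closed tree whose internal words include $I(P)$. Then, for a count, $\mathrm{err}_n$ has exact order $n^{-1/2}$.*

Finally we consider unstudentized bounds. Let $\hat r_\alpha$ be the bootstrap $\alpha$-quantile of $\hat\theta^*-\theta^*$, and let $\hat r^*_\alpha$ be its second-level version. The double bootstrap replaces $\alpha$ by
$$\hat\alpha=\inf\{\alpha':\mathbb P^*[\hat\theta^*-\theta^*\le\hat r^*_{\alpha'}]\ge\alpha\}.$$
We write $\{y\}$ for the fractional part of $y$.

**Theorem 3.5** *Assume (A), (B), (C) and consider a count with $m=1$, fitted on the circle as in Section 2.2. Up to errors $O(n^{-1/2}E_n)+\tilde O(r_n)$,*
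$$\mathbb P[\hat\theta-\theta\le\hat r_\alpha]=\alpha+\frac{\phi(z)}{\sigma\sqrt n}\Big(s+\frac12-\{n\theta\}\Big),\qquad \mathbb P[\hat\theta-\theta\le\hat r_{\hat\alpha}]=\alpha-\frac{\phi(z)}{\sigma\sqrt n}\{n\theta\}.$$
*If $\alpha>1/2$ and $n\theta\notin\mathbb Z$, the interval $[\hat\theta-\hat r_\alpha,\ \hat\theta-\hat r_{1-\alpha}]$ has coverage $2\alpha-1$ up to the same errors.*

In this setting a deep tree improves the plain two-sided interval as well. One-sided calibration removes the skewness term, but it leaves a sawtooth that no depth can damp.

All proofs are given in the Appendix.

## 4 Numerical example

We evaluate the constants in Example 1.1 for $\alpha=0.95$. The derivative computed in the proof of Theorem 3.2 gives $V=k\theta(1-\theta)$ exactly.

| $\theta$ | $E_n$, $k=1$ | $E_n$, $k=2$ | $E_n$, $k=4$ | $C_*$ | upper limit for $C_k$ |
|---|---|---|---|---|---|
| 0.50 | $1.6\cdot10^{-6}$ | $2.5\cdot10^{-12}$ | $6.4\cdot10^{-24}$ | 0.037 | 0.72 |
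| 0.05 | 0.079 | 0.0063 | $3.9\cdot10^{-5}$ | 0.20 | 0.17 |
| 0.01 | 0.59 | 0.35 | 0.12 | 0.95 | 0.11 |

Table 4.1: Damping factors and depth thresholds, computed from the formulas.

For balanced data, one superfluous lag already makes the lattice term numerically irrelevant, although its order is unchanged. For rare symbols the damping is slow. In the last two rows $C_*$ lies above the admissible range, so Corollary 3.1 gives an exponent strictly between $-1/2$ and $-1$.

## 5 Conclusions

Under (A)–(C) and a small enough approximation error, the studentized VLMC-sieve bootstrap with a deep tree is second-order correct without randomization or continuity correction. A tree that is deeper than the true one can therefore be better for confidence bounds. For sparse memory, imposing a minimal depth on the context algorithm is enough.

Our results do not cover the level one half, forbidden transitions, or processes that cannot be approximated to accuracy $n^{-1/2}$ by trees satisfying (C).

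## A Appendix: Theory

### A.1 Conventions and auxiliary results

Put $L=\lceil\log^2n\rceil$, $\eta=n^{(b-1)/2}$ and $\varepsilon_0=1/2-b$, so that $\sqrt n\,\eta^2=n^{-\varepsilon_0}$. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. An event holds *with overwhelming probability* [w.o.p.] if its complement has negligible probability. The constants $C<\infty$ and $\xi_1<1$ may change from line to line.

Since $p(w)\le(1-\delta)^{|w|}$, a tree satisfying (C) has depth $O(\log n)$. We call $\omega=wa$, with $w\in\tau$ and $a\in\mathcal X$, a *cell*, and we write $\omega_t=c_{t-1}X_t$.

**Lemma A.1** *Assume (A) and (B).*

*(i) If the pasts $x,y$ agree in their last $j\ge0$ letters, then $\mathbb P[F|x]\le(1+C\xi^j)\mathbb P[F|y]$ for every future event $F$.*

*(ii) If $F\in\sigma(X_t:t>j)$, then $|\mathbb P[F|x]-\mathbb P[F]|\le C\xi_1^j\,\mathbb P[F]$.*

*(iii) The eigenvalues of $\Sigma$ are at least $1/C$.*

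*(iv) Let $P'$ also satisfy (A), with kernel $g'$, and put $\beta'=\mathbb E_P\|g-g'\|_1$. Then the marginals of $P$ and $P'$ of length $\tilde O(1)$ differ in total variation by $\tilde O(\beta')$ plus a negligible amount. The same bound holds for the differences of $\mu$, $\Sigma$ and $\mathcal K$.*

*(v) Let $H_t$ be the shifts of a function of at most $L$ consecutive letters, with $\|H\|_\infty\lesssim1$. Then $\sum_{t\le n}(H_t-\mathbb EH_t)\lesssim1+(n\mathbb EH_1^2)^{1/2}$ w.o.p.*

Proof: These facts are standard, and we indicate why the constants are uniform. For (i), multiply the ratios of successive transition probabilities.

For (ii), couple two chains maximally at each step, as in Bressaud, Fernández and Galves (1999). After $j$ consecutive agreements, a disagreement has probability at most $\min(1-\delta,C\xi^j)$. Hence the time of the last disagreement has an exponential tail. Now apply (i) to the two pasts at time $j$.

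For (iii), fix a unit vector $y$ and write
$$y^\top(f_t-\mu)=D_t^y+G_{t-1}-G_t,\qquad G_t=\sum_{i>t}\mathbb E[y^\top(f_i-\mu)|\mathcal F_t]. \tag{A.1}$$
The $D_t^y$ are martingale differences with variance $y^\top\Sigma y$. By (i) and (ii), $G_t$ and $D^y_t$ vary by at most $C\xi_1^j$ over pasts that agree in their last $j$ letters.

One of a fixed finite set of switches has $|y^\top\text{jump}|\ge1/C$. Summing (A.1) along two sequences that differ by this switch gives $\sup|D^y|\ge1/C$. Thus $|D^y|\ge1/C$ on a cylinder of bounded length, which proves (iii).

For (iv), start both kernels from the same $P$-distributed past. They disagree within $N$ steps with probability at most $N\beta'$, and after $L$ steps the second chain is negligibly far from stationarity. Cumulants at lags beyond $L$ have a negligible sum.

For (v), split the sum into $2L$ arithmetic progressions. By (ii), each is negligibly far in total variation from an independent sequence, and Bernstein's inequality applies. □

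Let
$$U_\omega=\frac1{np(\omega)}\sum_{t=1}^n1_{[\omega_t=\omega]}-1 .$$
By Lemma A.1(v), $\|U\|_\infty\lesssim\eta$ w.o.p. We also treat $U$ as a free variable and define
$$U_w=\sum_ag_\tau(a|w)U_{wa},\qquad \tilde U_{wa}=U_{wa}-U_w,\qquad e_{wa}=\frac{\tilde U_{wa}}{1+U_w},$$
$$g_U(a|w)=g_\tau(a|w)(1+e_{wa}).$$
Let $\sigma(U)$ be the value of $\sigma$ for the kernel $g_U$. Put $\psi(\omega)=\partial_\omega\sigma(0)/p(\omega)$, and let $R_2,R_3$ be the Taylor terms of $\sigma(U)$ of degrees two and three.

Rescaling all counts of one context does not change $g_U$, so $\sum_ap(wa)\psi(wa)=0$. Define
$$Z=\frac{S_n-n\mu}{\sqrt n},\qquad W=\frac1{\sqrt n}\sum_{t=1}^n\psi(\omega_t),\qquad \rho=\sqrt n\,(R_2+R_3)(U).$$

**Lemma A.2** *Assume (A), (B), (C).*

*(i) We have $\|\psi\|_\infty\lesssim1$. The absolute coefficients of those monomials of $R_2+R_3$ that contain $U_\omega$ sum to $\tilde O(p(\omega))$.*

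*(ii) W.o.p., $\rho\lesssim n^{-\varepsilon_0}$ and $\sqrt n\,\hat\sigma=\sqrt n\,\sigma(P_\tau)+W+\rho+\tilde O(n^{-1/2})$.*

*(iii) W.o.p., $\hat P$ satisfies (A) with fixed constants. Its parameters $\mu,\Sigma,\mathcal K$ are within $\tilde O(n^{-1/2})$ of those of $P$, and its function $\psi$ is uniformly within $\tilde O(\eta)$ of that of $P$.*

*(iv) We have $\mathbb ER_2(U)\lesssim r_n$.*

Proof: *Step 1: derivatives.* Two pasts with the same last $j$ letters either share their context, or both have contexts extending these letters. Since $g_\tau$ is an average of $g$, it satisfies (A). The depth is $O(\log n)$, so $g_U$ satisfies (A) with fixed weaker constants whenever $\|U\|_\infty\le2n^{-1/5}$.

Let $F(U)$ be $\sigma$ or an entry of $\mu,\Sigma,\mathcal K$, evaluated at $g_U$. We claim that for $\|U\|_\infty\le n^{-1/5}$ and $1\le j\le4$,
$$\sum_{\omega^{(2)},\dots,\omega^{(j)}}\big|\partial_\omega\partial_{\omega^{(2)}}\cdots\partial_{\omega^{(j)}}F(U)\big|\lesssim p(\omega). \tag{A.2}$$
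Start the $g_U$-chain from $c_0\sim p$. For a function $H$ of $\omega_1,\dots,\omega_{3N}$,
$$\mathbb E_UH=\mathbb E_\tau\Big[H\prod_{t=1}^{3N}(1+e_{\omega_t})\Big]. \tag{A.3}$$
Each factor is close to one, involves only $\operatorname{card}(\mathcal X)$ variables, and has bounded derivatives. For the function (A.3) and $\omega=wa$, the left side of (A.2) is therefore at most
$$CN^{j-1}\|H\|_\infty\sum_{t<3N}\mathbb P_U[c_t=w].$$

Approximate $\mu,\Sigma,\mathcal K$ by the mean at time $2N$ and the sums of cumulants at lags up to $N$ around that time. Call the approximations $F_N$. For $N=L$, the product in (A.3) is at most 2. The bound (A.2) is preserved by products and smooth compositions, so it holds for $F_L$.

The increments $F_{N+1}-F_N$ are $O(\xi_1^N)$, and their derivatives of any fixed order grow polynomially in $N$. By interpolation between these two bounds, each derivative of order at most four is $O(n^Ce^{-N/C})$ on the smaller cube. The sum over $N\ge L$ is negligible. This proves (A.2) for $\mu,\Sigma,\mathcal K$. It follows for $\sigma$ by composition and Lemma A.1(iii).

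*Step 2: assertions (i)–(iii).* Assertion (i) is (A.2) at $U=0$.

The circular counts differ from the counts in $U$ by $\tilde O(1)$ in total. By (A.2), this changes $F$ by $\tilde O(1/n)$. The fourth-order Taylor remainder is $\tilde O(\eta^4)=\tilde O(1/n)$, which gives (ii).

For any of the functions $F$, the linear term is $\tilde O(n^{-1/2})$ w.o.p. by Lemma A.1(v), and the rest is $\tilde O(\eta^2)$. Lemma A.1(iv) compares $P_\tau$ with $P$. Finally, the function $\psi$ of $\hat P$ is $(n'/n)\partial_\omega\sigma(U^\circ)/p(\omega)$, where $U^\circ$ is formed from the circular counts. So (A.2) with $j=2$ completes (iii).

*Step 3: assertion (iv).* Let $\Pi$ be the transition matrix of the contexts under $P_\tau$, and let $\pi(w)=\sum_{j=1}^{3L}\Pi^j(w,w)$. Note that $\pi(w)\ge p(w)/2$.

Expand (A.3) with $N=L$ in the variables $e_\omega$, and use $e_{wa}=\tilde U_{wa}(1-U_w+\cdots)$. Up to negligible coefficients,
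$$R_2=-\sum_wU_w\sum_ap(wa)\psi(wa)U_{wa}+\sum_{\omega,\omega'}b_{\omega\omega'}\tilde U_\omega\tilde U_{\omega'} .$$
The $b_{\omega\omega'}$ arise from two distinct times in (A.3), or from products of first-order coefficients. Hence $|b_{wa,wa'}|\lesssim p(w)\pi(w)$.

Under $P_\tau$, the $\tilde U_{wa}$ are sums of martingale differences. They are orthogonal for different $w$, and their variances are $O(1/(np(w)))$. So the second sum has mean $\tilde O(n^{-1}\sum_w\pi(w))$.

In the first sum, the martingale difference $1_{[c_{t-1}=w]}\psi(\omega_t)$ is correlated only with later visits to $w$. Visits more than $3L$ steps later contribute negligibly. The first sum thus obeys the same bound.

A closed walk of length $j$ on the contexts is determined by the word $v\in\mathcal X^j$ that it reads, because its starting point must be the context of $\cdots vvv$. By Lemma A.1(i), its weight is at most $CP_\tau(v)$. Therefore $\operatorname{tr}\Pi^j\le C$, so $\sum_w\pi(w)\lesssim1$ and $\mathbb E_\tau R_2\lesssim1/n$.

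By Lemma A.1(ii) and (iv), passing from $P_\tau$ to $P$ changes each $\mathbb E[U_\omega U_{\omega'}]$ by $\tilde O(\beta n^{2b-1})$ plus a negligible amount. Together with (i), this gives (iv). □

Let
$$\Gamma=\begin{pmatrix}\Sigma&\gamma\\ \gamma^\top&\mathbb E_\tau\psi^2\end{pmatrix}$$
be the long-run covariance matrix of $(f_t,\psi(\omega_t))$ under $P_\tau$. Then $V=\mathbb E_\tau\psi^2-\gamma^\top\Sigma^{-1}\gamma$.

### A.2 Proofs

**Proof of Theorem 3.2.** All quantities in this proof refer to $P_\tau$.

*Step 1: the influence function.* Perturb the kernel in a direction $e$ with $\sum_ag_\tau(a|w)e_{wa}=0$. The derivative of $\sigma$ is $\mathbb E[\psi e]$. By differentiating (A.3), the derivative of a long-run cumulant is the long-run cumulant with $e(\omega_t)$ as one more argument.

Take $e=D^y$. By (A.1), the derivatives of $\mu$ and $\Sigma$ are $\Sigma y$ and $\mathcal K[\cdot,\cdot,y]$. Hence
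$$\gamma^\top y=\mathbb E[\psi D^y]=\frac{\mathcal K[\dot h,\dot h,y]+2\dot h^\top\Sigma\ddot h\Sigma y}{2\sigma}. \tag{A.4}$$
In particular, $\gamma=O(1)$ and $V=\mathbb E\psi^2+O(1)$.

Now let $e$ be arbitrary, and put $B_N=\sum_{-N<t\le0}\tilde f_t$ and $B_N'=\sum_{0<t\le N}\tilde f_t$. The variation of $\dot h$ contributes a term $\mathbb E[O(1)e]$ to the derivative of $\sigma^2$, where $O(1)$ is a uniformly bounded function. The variation of $\Sigma$ contributes
$$\lim_N\mathbb E[(B_N+B_N')^2e(\omega_1)].$$

The term with $B_N^2$ vanishes. The term with $B_N'^2$ is $\mathbb E[O(1)e]$, because $\mathbb E[B_N'^2|\mathcal F_1]=\sigma^2N+O(1)$. The cross term tends to $2\mathbb E[MDe]$, where $M=\lim_N\mathbb E[B_N|c_0]$. Both $\psi$ and $MD$ have mean zero given $c_0$. It follows that
$$\psi=MD/\sigma+O(1). \tag{A.5}$$

*Step 2: a stopped backward martingale.* Let $\mathcal G_j=\sigma(X_{1-j},\dots,X_0)$. The length $\ell=|c_0|$ is a bounded stopping time for this filtration. The variables $M_j=\lim_N\mathbb E[B_N|\mathcal G_j]$ form a martingale, with $M_j=O(1+j)$ and $M_\ell=M$.

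For $t'\le t\le-j$, Lemma A.1(ii) shows that conditioning on $\mathcal G_j$ changes $\operatorname{Cov}(\tilde f_t,\tilde f_{t'})$ by at most $C\min(\xi_1^{t-t'},\xi_1^{-j-t})$. Summing these bounds gives, uniformly for $N\ge j$,
$$\operatorname{Var}(B_N|\mathcal G_j)=\sigma^2(N-j)+O(1).$$
Apply the decomposition of conditional variance between the times $j$ and $\ell$. On $\{\ell>j\}$ this yields
$$\mathbb E[(M_\ell-M_j)^2|\mathcal G_j]=\sigma^2\,\mathbb E[\ell-j|\mathcal G_j]+O(1).$$
Consequently $\mathbb E[M^2-\sigma^2\ell\,|\,\mathcal G_j]=O(1+j^2)$. On $\{\ell\le j\}$ the same bound is immediate.

By the continuity noted after (A.1), we can write $\mathbb E[D^2|\mathcal F_0]=\sum_jH_j$, with $H_j$ measurable for $\mathcal G_j$ and $|H_j|\le C\xi_1^j$. Therefore
$$\mathbb E[D^2M^2]=\sigma^2\,\mathbb E[D^2\ell]+O(1)=\sigma^4\ell_\tau+O(1).$$
Together with (A.5), this proves the theorem. □

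For the next proposition and for Theorem 3.1, we may assume that $P$ is Markov of order $L$. Indeed, replace $P$ by its approximation on the complete tree of depth $L$. This changes the law of $X_{1-L},\dots,X_n$ by $O(n\xi^L)$ in total variation. It preserves (A), the cell probabilities and $g_\tau$, and it does not increase $\beta$.

Define
$$\chi(u,\lambda)=\mathbb E\exp\big(iu^\top Z+i\lambda(W+\rho)\big).$$
Its modulus is periodic in $u$, with period lattice $2\pi\sqrt n\,\mathbb Z^d$.

**Proposition A.1** *Assume (A), (B), (C).*

*(i) For $|u|+|\lambda|\lesssim1$,*
$$\chi(u,\lambda)=\exp\big(-\tfrac12(u,\lambda)^\top\Gamma(u,\lambda)\big)\big(1+\tilde O(n^{-\varepsilon_0})\big)+O(n^{-2}).$$

*(ii) For $|u|\lesssim1$, we have $\mathbb E[e^{iu^\top Z}\rho]\lesssim\sqrt n\,r_n$.*

*(iii) There is a power $A$ of $L$ such that $\chi(u,\lambda)$ is negligible, uniformly for $\|u\|_\infty\le\pi\sqrt n$, $|\lambda|\le\sqrt n/A$ and $|u|+|\lambda|\ge A$.*

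The main error in (i) is relative. This is what allows us to identify a lattice term that is much smaller than the effect of $\rho$ on $T$.

Proof: *Step 1: a zero-free region.* We use an elementary form of the operator method of Nagaev (1957). Consecutive blocks of $L$ letters form a Markov chain. By Lemma A.1(i), its kernel dominates $\delta_1\nu$ for a probability measure $\nu$ and a constant $\delta_1>0$.

Multiply the kernel by complex weights within $\delta_1/6$ of one. If $\|v\|_\infty\le1/2$, the weighted kernel maps $1+v$ to $1+\delta_1\nu(v)+v'$, where
$$\|v'\|_\infty\le\frac{1-\delta_1}2+\frac{\delta_1}4\le\frac12|1+\delta_1\nu(v)|.$$
So it preserves the set of nonzero multiples of such functions $1+v$. No function in this set has mean zero.

It follows that $\mathcal M(\zeta)=\mathbb E\exp(\zeta^\top(Z,W))$ has no complex zeros with $|\zeta|\le\sqrt n/L^C$. Since $|\mathcal M|\le e^n$ there, the Borel–Carathéodory inequality gives $|\log\mathcal M|\le Cn$ on half this ball. By Cauchy's estimates, for $|\zeta|\lesssim1$,
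$$\log\mathcal M(\zeta)=\tfrac12\zeta^\top\Gamma\zeta+K_3(\zeta)+|\zeta|^2\tilde O(r_n). \tag{A.6}$$
Here $K_3$ is a cubic form with coefficients $\tilde O(n^{-1/2})$, and we may take $K_3(u,0)=\mathcal K[u,u,u]/(6\sqrt n)$. We used Lemma A.1(ii) and (iv) to identify the coefficients.

*Step 2: proof of (i).* Fix $j\ge1$ and let
$$H_j(\zeta)=\mathbb E\big[\rho^je^{\zeta^\top(Z,W)}\big]/\mathcal M(\zeta).$$
The variable $\rho^j$ is a polynomial of degree at most $3j$ in the cell counts. Its coefficients and its number of terms are polynomially bounded in $n$.

Step 1 still applies if we add up to $3j$ cell counts to the exponent, with complex coefficients of modulus at most $L^{-2}$. Differentiating in these coefficients shows that $|H_j|\le n^{C_j}$ for $|\zeta|\le n^{1/3}$. For $|\zeta|\le L^{-C}$, the Cauchy–Schwarz inequality and (A.6) give $H_j\lesssim n^{-j\varepsilon_0}$.

Apply Hadamard's three circles theorem on complex lines through the origin. At a radius $\tilde O(1)$, the outer bound enters with exponent $O(\log\log n/\log n)$. Hence $H_j\lesssim n^{-j\varepsilon_0}$ for all $|\zeta|\lesssim1$.

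Now fix $J>3/\varepsilon_0$. Then
$$\chi(u,\lambda)=\mathcal M(iu,i\lambda)\Big(1+\sum_{1\le j<J}\frac{(i\lambda)^j}{j!}H_j(iu,i\lambda)\Big)+O(n^{-2}),$$
and (i) follows from (A.6).

*Step 3: proof of (ii).* We remove local factors in the manner of Tikhomirov (1980). By Lemma A.2(i), it suffices to treat one monomial of degree $j\in\{2,3\}$ at a time. Write it as
$$n^{-j}\sum_{t_1,\dots,t_j}a_1\cdots a_j,\qquad a_i=1_{[\omega_{t_i}=\omega^{(i)}]}/p(\omega^{(i)})-1.$$
The $a_i$ are centered, with $\mathbb E|a_i|\le2$ and $|a_i|\le Cn^b$.

Link two of the times if they are within $6L$ of each other. This divides them into clusters. Factor $e^{iu^\top Z}=G_0\prod_{\mathcal C}G_{\mathcal C}$, where $G_{\mathcal C}$ collects the summands of $Z$ within $2L$ of the cluster $\mathcal C$. Expand each $G_{\mathcal C}$ as $1+(G_{\mathcal C}-1)$, noting that $G_{\mathcal C}-1\lesssim n^{-1/2}$.

If a cluster carries the factor 1, then by Lemma A.1(ii) the mean of its $a_i$-product factors out, with negligible error. For a singleton this mean is zero. After summation over the times, each singleton therefore contributes a factor $\tilde O(n^{-1/2})$. A cluster of size $k\ge2$ contributes $\tilde O(\eta^{2(k-1)})$.

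Since $\eta^2\le n^{-1/2}$, all terms are $\tilde O(1/n)$, except the one where $j=2$ and a single cluster carries the factor 1. That term equals $\mathbb E[e^{iu^\top Z}]$ times the mean of the monomial, up to $\tilde O(1/n)$. Lemma A.2(iv) now gives (ii).

*Step 4: one gap.* Let $B$ be a large power of $L$. Consider a gap of $B$ consecutive times inside $[1,n-L]$, and condition on all letters outside it. Let $\chi_0$ be the conditional characteristic function of $(Z,W)$ at $(u,\lambda)$. We claim that if $A$ is large enough, then for $\|u\|_\infty\le\pi\sqrt n$ and $|\lambda|\le\sqrt n/A$,
$$|\chi_0|\le\exp\Big(-\frac{|u|^2+\lambda^2}{CnB^2}\Big). \tag{A.7}$$

By Lemma A.1(iii), (A.4) and $V\ge v_0$, the eigenvalues of $\Gamma$ are at least $1/C$. Away from the $2L$ letters at each end of the gap, the conditional law is negligibly far from the stationary one. The ends contribute $O(L(1+\|\psi\|_\infty))$ to $\sqrt n(Z,W)$. So for large $B$, the conditional covariance matrix of $\sqrt n(Z,W)$ dominates the identity, for every boundary condition.

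Suppose first that $|u|\le\sqrt n/(CB)$. The difference $\Delta$ between the phases of two independent fillings of the gap then satisfies $|\Delta|\le\pi$. Thus
$$1-|\chi_0|^2=\mathbb E(1-\cos\Delta)\ge\frac{\mathbb E\Delta^2}C\ge\frac{|u|^2+\lambda^2}{Cn}.$$

Otherwise, (B) provides a switch from a fixed finite set for which $u^\top\text{jump}/\sqrt n$ is at distance at least $1/(CB)$ from $2\pi\mathbb Z$. Condition further on everything outside a window of the length of this switch, placed in the middle of the gap. By Lemma A.1(i), each of its two words has conditional probability at least $1/C$.

Exchanging the words changes $\lambda W$ by $O(L\|\psi\|_\infty/A)$, which is $o(1/B)$ for large $A$. Hence $|\chi_0|\le1-1/(CB^2)$. This proves (A.7).

*Step 5: proof of (iii).* As in Callaert, Janssen and Veraverbeke (1980), we leave only part of the sample random. Take
$$M=\big\lceil nB^2L/(|u|^2+\lambda^2)\big\rceil$$
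gaps, separated from each other by at least $L$ letters. They fit into the sample if $A$ is large. Condition on all other letters. The fillings of the gaps are then independent, and $Z$, $W$ and $U$ are additive over them.

Let $\bar U$ be the conditional mean of $U$. Then $\|\bar U\|_\infty\lesssim\eta$ w.o.p. There are $O(n^b)$ cells, so by Cauchy–Schwarz the centered vector of cell counts has conditional expected $\ell^1$-norm $\tilde O((Mn^b)^{1/2})$. The bounded differences inequality gives the same bound w.o.p. In other words,
$$\sum_\omega p(\omega)|U_\omega-\bar U_\omega|\lesssim\eta\,(M/n)^{1/2}.$$
By Lemma A.2(i) and the choice of $M$, we obtain w.o.p.
$$\lambda\big(\rho(U)-\rho(\bar U)\big)\lesssim|\lambda|\sqrt n\,\eta^2(M/n)^{1/2}\lesssim n^{-\varepsilon_0}.$$

Expand $\exp(i\lambda(\rho(U)-\rho(\bar U)))$ to a fixed order $J$. The remainder has expected modulus $\tilde O(n^{-J\varepsilon_0})$. The Taylor polynomial consists of polynomially many terms of polynomial size, each involving at most $3J$ fillings.

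For each such term, integrate out the remaining gaps. By (A.7), this gives a factor $O(e^{-L/C})$, which is negligible. Since $J$ is arbitrary, (iii) follows. □

**Proof of Theorem 3.1.** We use the parameters of $P_\tau$. By Lemma A.1(iv), replacing them by those of $P$ changes both expansions by $\tilde O(r_n)$.

Let $Q(y)=\frac12y^\top\ddot hy$ and
$$Y=\sqrt n\,\dot h^\top Z+Q(Z)-x(W+\rho).$$
By Lemma A.2(ii), the event $\{T\le x\}$ lies w.o.p. between the events $\{Y\le x\sigma\sqrt n\pm\tilde O(n^{-1/2})\}$.

Let $\chi_Y$ be the characteristic function of $Y$. We use the smoothing inequality of Prawitz (1972), in the form of Bentkus and Götze (1996). For any random variable $Y$, any $y$ and any $t_0>0$,
$$\Big|\mathbb P[Y\le y]-\frac12-\frac i{2\pi}\,\mathrm{p.v.}\!\int_{-t_0}^{t_0}e^{-ity}\chi_Y(t)\frac{dt}t\Big|\le\frac C{t_0}\int_{-t_0}^{t_0}|\chi_Y(t)|\,dt. \tag{A.8}$$
Take $t_0=\sqrt n/(A|x|)$.

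*Step 1: localization.* Let $\iota$ be a compactly supported cutoff that equals one on the unit ball, with derivatives of order $j$ bounded by $C^{j+1}(j!)^2$. Write
$$\iota(y/L^C)e^{itQ(y)}=\int e^{iv^\top y}G_t(v)\,dv .$$
Since $|Z|\le L^C$ w.o.p., we have, up to a negligible error,
$$\chi_Y(t)=\int G_t(v)\,\chi(t\sqrt n\,\dot h+v,-tx)\,dv .$$
For $|t|\le t_0$ we have $\|G_t\|_1\le n^C$. By Proposition A.1(iii) and periodicity, $\chi_Y(t)$ is therefore negligible when $|tx|\ge A$.

For $|t|\lesssim1$, repeated integration by parts gives $G_t(v)\lesssim\exp(-(|v|/L^C)^{1/2})$. So $\chi_Y(t)$ is negligible unless $t\dot h$ is within $\tilde O(n^{-1/2})$ of $2\pi\mathbb Z^d$. The remaining values of $t$ are covered by $\tilde O(1)$ intervals of length $\tilde O(n^{-1/2})$.

Thus $\int_{-t_0}^{t_0}|\chi_Y|\lesssim n^{-1/2}$, and the right side of (A.8) is $\tilde O(1/n)$. A change of $y$ by $\tilde O(n^{-1/2})$ also costs only $\tilde O(1/n)$. We may therefore put $y=x\sigma\sqrt n$.

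*Step 2: the interval at zero.* For $t=v/(\sigma\sqrt n)$ with $|v|\lesssim1$, Proposition A.1(ii) gives
$$\chi_Y(t)=\mathbb E\Big[e^{iv\dot h^\top Z/\sigma}\Big(1+\frac{iv}{\sigma\sqrt n}(Q(Z)-xW)\Big)\Big]+|v|\,\tilde O(r_n).$$
Evaluate this with (A.6) and its first two derivatives. With $(Z^\circ,W^\circ)\sim\mathcal N(0,\Gamma)$, this interval and the constant $1/2$ in (A.8) contribute
$$\Phi(x)-\frac{\phi(x)}{\sqrt n}\Big\{\frac{\kappa(x^2-1)}{6\sigma^3}+\frac1\sigma\mathbb E\big[Q(Z^\circ)-xW^\circ\,\big|\,\dot h^\top Z^\circ=\sigma x\big]\Big\}+\tilde O(r_n).$$
The conditional expectation equals
$$\tfrac12\operatorname{tr}(\ddot h\Sigma)+\frac{(x^2-1)\,\dot h^\top\Sigma\ddot h\Sigma\dot h}{2\sigma^2}-\frac{x^2\gamma^\top\dot h}\sigma .$$
By (A.4), the contribution is $\Phi(x)+n^{-1/2}q(x)\phi(x)+\tilde O(r_n)$.

*Step 3: the other intervals.* On these we have $|t|\ge2\pi/\|\dot h\|_\infty-\tilde O(n^{-1/2})$. Also $(u,\lambda)^\top\Gamma(u,\lambda)\ge\lambda^2V$ and $V\lesssim1$. Proposition A.1(i) and (iii) give $\chi_Y(t)\lesssim E_n(x)+n^{-2}$, which proves (a).

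For a count, $Q=0$ and the intervals are $t=2\pi l+v/(\sigma\sqrt n)$, with $l\ne0$ and $|l|,|v|\lesssim1$. There,
$$\chi_Y(t)=e^{-2\pi iln\theta}E_n(x)^{l^2}\exp\big(-\tfrac12(v-2\pi lx\gamma/\sigma)^2\big)\big(1+\tilde O(n^{-\varepsilon_0})\big)+O(n^{-2}).$$
Integrating the main term over $v$ in (A.8) gives
$$\frac i{2\pi l}\,\frac{\phi(x)}{\sigma\sqrt n}\,E_n(x)^{l^2}\exp\big(-2\pi il(n\theta+x\sigma\sqrt n+x^2\gamma/\sigma)\big).$$
The errors sum to $\tilde O(n^{-1/2-\varepsilon_0}E_n(x)+n^{-1})$, and the omitted tails in $v$ and $l$ are negligible. By (A.4), $\gamma=\kappa/(2\sigma)$. Pairing $l$ with $-l$ proves (b). □

**Proof of Theorem 3.3.** By Lemma A.2(iii) and (A.4), the value of $V$ for $\hat P$ is $V+\tilde O(\eta)$ w.o.p. Hence $\hat P$ satisfies (A), (B) and (C) w.o.p., with $\beta=0$, with $v_0/2$, and with any slightly larger $b$.

Theorem 3.1 thus applies to $\hat F(x)=\mathbb P^*[T^*\le x]$. For $x=z+\tilde O(n^{-1/2})$, the polynomial of $\hat P$ equals $q(z)+\tilde O(n^{-1/2})$, and its damping factor equals $E_n(1+\tilde O(\eta))$.

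(a) Inverting the expansion gives, w.o.p.,
$$\hat x_\alpha=z-n^{-1/2}q(z)+\tilde O(n^{-1/2}E_n+n^{-1}).$$
Apply Theorem 3.1(a) at the two deterministic ends of this range.

(b) Since $E_n$ is bounded away from one, $\Lambda_n$ and its derivative are $O(E_n)$. Hence $\hat x_\alpha=z+O(n^{-1/2})$ w.o.p., and it suffices to consider samples with $|T-z|\le Cn^{-1/2}$. Let $\Delta$ stand for terms $\tilde O(n^{-\varepsilon}E_n+n^{-1/2})$.

Evaluate the expansion of $\hat F$ at $x=T$. We have $T\hat\sigma\sqrt n=S_n-n\theta$, and both $S_n$ and $n'\theta^*$ are integers. Modulo one, the argument of $\Lambda$ is therefore
$$n\theta^*+S_n-n\theta+s+\tilde O(n^{-1/2})\equiv y_n+\tilde O(n^{-1/2}),$$
which is deterministic to this accuracy. So
$$\hat F(T)=\alpha+\frac{\phi(z)}{\sigma\sqrt n}\big\{\sigma\sqrt n(T-z)+\sigma q(z)+\Lambda_n(y_n)+\Delta\big\}.$$
The same formula holds for $\hat F(T-1/n)$.

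Now $\hat F(T)<\alpha$ implies $T\le\hat x_\alpha$, which in turn implies $\hat F(T-1/n)<\alpha$. Thus $\{T\le\hat x_\alpha\}$ lies w.o.p. between the events
$$\Big\{T\le z-\frac{\sigma q(z)+\Lambda_n(y_n)\pm\Delta}{\sigma\sqrt n}\Big\},$$
with deterministic $\Delta$. Theorem 3.1(b) gives (3.1).

(c) Finiteness is clear from (3.1). For positivity, note that on $(0,1/2)$ the function $\Lambda(\cdot\,;E)$ solves the heat equation in the time variable $\log(1/E)$, with zero boundary values and initial value $1/2-y$. It is therefore positive there.

Moreover, $\Lambda(y;E)/E\to\pi^{-1}\sin2\pi y$ uniformly as $E\to0$. So $\Lambda_n/E_n$ is bounded away from zero on compact subsets of $(0,1/2)$. The function $H_n(y)=y+\Lambda_n(y)$ fixes all multiples of $1/2$. Its derivative is a periodized Gaussian density, which is positive and uniformly bounded.

Put $u_n=y_n'-\Lambda_n(y_n)$. The braces in (3.1) equal
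$$\Lambda_n(u_n)-\Lambda_n(y_n)=H_n(u_n)-y_n'.$$
Suppose that this is $o(E_n)$.

The integers $n$ for which $n\theta$ lies in a given neighborhood of $\mathbb Z$ have bounded gaps. The sequence $z\sigma\sqrt n$ is unbounded, with increments tending to zero. For either sign, there is hence a subsequence along which $n\theta\to0$ and $y_n'\to\pm1/4$ modulo one.

Choose the sign so that $\pm\sin2\pi(s-(m-1)\theta)\le0$. Then $\pm\Lambda_n(y_n)\le o(E_n)$ along the subsequence. On the other hand, $H_n(u_n)\to\pm1/4$ modulo one. So $\pm u_n$ stays in a compact subset of $(0,1/2)$ modulo one, and $\pm\Lambda_n(u_n)\ge E_n/C$. This is a contradiction. □

**Proof of Corollary 3.1.** Part (a) follows from Theorem 3.2 and Theorem 3.3(b), (c).

In (b), with $k=\lfloor C_k\log n\rfloor$, we have $p(w)\ge\delta^k$, $\beta=O(1/n)$ and $V=\sigma^2k+O(\sqrt k)$. So (C) holds and $E_n=n^{-C_k/(2C_*)+o(1)}$. Apply Theorem 3.3(a) and (c). □

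**Proof of Theorem 3.4.** By Lemma A.1(v), two statements hold w.o.p. First, $N(v)=np(v)(1+\tilde O(\eta))$ for all words with $p(v)\ge n^{-b}/C$. Second, $N(v)\ge n^{1-b}$ implies $p(v)\ge n^{-b}/2$; by monotonicity, only words of length $O(\log n)$ need to be checked. Also, $p(a'v)\ge p(v)/C$ by Lemma A.1(i).

Let $v\notin I(P)$ with $p(v)\ge n^{-b}/2$, and let $v'$ be $v$ or $a'v$. Up to $O(\log n)$ edge terms, $N(v'a)-g(a|v)N(v')$ is a martingale with bounded increments. Its predictable variation is w.o.p. at most $2np(v')$.

Bernstein's inequality for martingales bounds it by $C(np(v')\log n)^{1/2}$, simultaneously for all these words, with probability $1-O(1/n)$. The left side of (2.1) is then $O(\log n)$. So for large $C_{\rm cut}$, all significant words belong to $I(P)$. We work on this event.

(b) Every word of the finite set $I(P)$ is a suffix of some $v\in I(P)$ that has no extension $a'v$ in $I(P)$. For such $v$ and a suitable $a'$, the left side of (2.1) is of order $n$ w.o.p. Thus $\hat\tau$ equals the tree in the statement with probability $1-O(1/n)$. This tree has $\beta=0$, and Theorem 3.3(c) applies.

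(a) Let $I_+$ consist of the words shorter than $k$ and the subwords of those $v\in I(P)$ with $p(v)\ge n^{-b}/2$. Let $\tau_+$ be the corresponding deterministic tree. Then $\hat I\subset I_+$, and by sparseness $I_+$ has at most $n^{o(1)}$ words of length at least $k$.

All contexts of $\tau_+$ and $\hat\tau$ have probability at least $n^{-b}/C$. Both fitted chains therefore satisfy (A) with fixed constants, as in Lemma A.2.

Put $b_1=b(1+\log\xi/\log\delta)>1/2$. Since $p(v)\ge\delta^{|v|}$,
$$p(v)\le2n^{-b}\quad\text{implies}\quad p(v)\xi^{|v|}\le Cn^{-b_1}. \tag{A.9}$$
Only contexts in $I(P)$ contribute to the approximation error of $\tau_+$, and each of them has probability below $n^{-b}/2$. This error is thus at most $n^{-b_1+o(1)}$. By Theorem 3.2, we have $V\ge(\log n)/C$. Hence Theorem 3.1(a) holds for $\tau_+$ with remainder $O(n^{-1/2-\varepsilon})$, for some $\varepsilon>0$.

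Next we compare the two fits. Telescoping along suffixes, the mean $\ell^1$-distance between their kernels under the $\tau_+$-fit is at most
$$\sum_{v\in I_+\setminus\hat I}\ \sum_{a'}\frac{N(a'v)}{n'}\,\|\hat g(\cdot|a'v)-\hat g(\cdot|v)\|_1 .$$
There are at most $n^{o(1)}$ terms. Each has $|v|\ge k$, and $v$ is not significant.

If $N(v)\ge n^{1-b}$, then (2.1) fails, and Pinsker's inequality bounds the term by $\tilde O(n^{-1/2}(1-\delta)^{k/2})$. Otherwise (A) and (A.9) bound it by $\tilde O(n^{-b_1}+n^{-b}\eta)$. After decreasing $\varepsilon$, the sum is $O(n^{-1/2-\varepsilon})$.

By Lemma A.1(iv), the parameters of the two fits differ by $\tilde O(n^{-1/2-\varepsilon})$. The expansion for $\tau_+$ therefore carries over to the statistic $T$ computed with $\hat\tau$.

Conditionally on the data, Theorem 3.1 also applies to the $\hat\tau$-fit. This fit has $\beta=0$ and $V\ge(\log n)/C$, and its parameters are within $\tilde O(n^{-1/2})$ of those of $P$. Decreasing $\varepsilon$ once more, we get
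$$\hat x_\alpha=z-n^{-1/2}q(z)+O(n^{-1/2-\varepsilon}),$$
and the assertion follows. □

**Proof of Theorem 3.5.** Use (A.6) and Proposition A.1(iii) with $\lambda=0$. Fourier inversion gives the local Edgeworth expansion of $S_n^*$, with error $\tilde O(n^{-3/2})$ w.o.p. Summing over $\tilde O(\sqrt n)$ values by the midpoint rule, and using $n\theta^*=S_n$, we obtain for integers $j$
$$\mathbb P^*[S_n^*-S_n\le j]=\Phi(x_j)+n^{-1/2}q_0(x_j)\phi(x_j)+\tilde O(1/n).$$
Here $x_j=(j+\frac12)/(\hat\sigma\sqrt n)$ and $q_0(x)=-\kappa(x^2-1)/(6\sigma^3)$. Hence
$$n\hat r_\alpha=\big\lceil z\hat\sigma\sqrt n-\sigma q_0(z)-\tfrac12+\tilde O(n^{-1/2})\big\rceil .$$

For real $y$, the inequality $S_n-n\theta\le\lceil y\rceil$ is equivalent to $S_n-n\theta<y+1-\{n\theta\}$. The coverage event therefore lies w.o.p. between the events
$$\Big\{T\le z+\frac{\frac12-\{n\theta\}-\sigma q_0(z)}{\sigma\sqrt n}\pm\tilde O(1/n)\Big\}.$$
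Theorem 3.1(b) and $\sigma(q(z)-q_0(z))=s$ give the first formula, locally uniformly in $\alpha$.

Its correction term is even in $z$. If $n\theta\notin\mathbb Z$, no endpoint of the interval can equal $\theta$. Subtraction then gives the two-sided statement.

Finally, apply the first formula to $\hat P$, for which $\{n\theta^*\}=0$. This gives, w.o.p.,
$$\hat\alpha=\alpha-\frac{\phi(z)(s+\frac12)}{\sigma\sqrt n}+O(n^{-1/2}E_n)+\tilde O(1/n).$$
Since $\hat r_\alpha$ is monotone in $\alpha$, the second formula follows from the first. □

## References

[1] Bentkus, V. and Götze, F. (1996). Optimal rates of convergence in the CLT for quadratic forms. Ann. Probab. **24**, 466–490.

[2] Bressaud, X., Fernández, R. and Galves, A. (1999). Decay of correlations for non Hölderian dynamics. A coupling approach. Electron. J. Probab. **4**, no. 3.

[3] Brown, L.D., Cai, T.T. and DasGupta, A. (2002). Confidence intervals for a binomial proportion and asymptotic expansions. Ann. Statist. **30**, 160–201.

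[4] Bühlmann, P. (2002). Sieve bootstrap with variable-length Markov chains for stationary categorical time series. J. Amer. Statist. Assoc. **97**, 443–456.

[5] Bühlmann, P. and Wyner, A.J. (1999). Variable length Markov chains. Ann. Statist. **27**, 480–513.

[6] Callaert, H., Janssen, P. and Veraverbeke, N. (1980). An Edgeworth expansion for U-statistics. Ann. Statist. **8**, 299–312.

[7] Choi, E. and Hall, P. (2000). Bootstrap confidence regions computed from autoregressions of arbitrary order. J. Roy. Statist. Soc. B **62**, 461–477.

[8] Collet, P., Duarte, D. and Galves, A. (2005). Bootstrap central limit theorem for chains of infinite order via Markov approximations. arXiv:math/0505232.

[9] Datta, S. and McCormick, W.P. (1995). Some continuous Edgeworth expansions for Markov chains with applications to bootstrap. J. Multiv. Anal. **52**, 83–106.

[10] Decrouez, G. and Hall, P. (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. Bernoulli **19**, 1268–1293.

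[11] Decrouez, G. and Hall, P. (2014). Split sample methods for constructing confidence intervals for binomial and Poisson parameters. J. Roy. Statist. Soc. B **76**, 949–975.

[12] Esseen, C.-G. (1945). Fourier analysis of distribution functions. Acta Math. **77**, 1–125.

[13] Götze, F. and Künsch, H.R. (1996). Second-order correctness of the blockwise bootstrap for stationary observations. Ann. Statist. **24**, 1914–1933.

[14] Götze, F. and van Zwet, W.R. (2021). An expansion for a discrete non-lattice distribution. arXiv:2103.12018.

[15] Korn, E.L. (1987). Data-randomized confidence intervals for discrete distributions. Comm. Statist. Theory Methods **16**, 705–715.

[16] Lahiri, S.N. (2010). Edgeworth expansions for studentized statistics under weak dependence. Ann. Statist. **38**, 388–434.

[17] Martín, A., Seroussi, G. and Weinberger, M.J. (2004). Linear time universal coding and time reversal of tree sources via FSM closure. IEEE Trans. Inform. Theory **50**, 1442–1468.

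[18] Nagaev, S.V. (1957). Some limit theorems for stationary Markov chains. Theory Probab. Appl. **2**, 378–406.

[19] Prawitz, H. (1972). Limits for a distribution, if the characteristic function is given in a finite domain. Skand. Aktuarietidskr., 138–154.

[20] Rissanen, J. (1983). A universal data compression system. IEEE Trans. Inform. Theory **29**, 656–664.

[21] Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap. Ann. Statist. **9**, 1187–1195.

[22] Thulin, M. (2014). On split sample and randomized confidence intervals for binomial proportions. arXiv:1402.6536.

[23] Tikhomirov, A.N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. Theory Probab. Appl. **25**, 790–809.
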